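# ON THE CAPTURE OF SAMPLE-AVERAGE ALGORITHMS BY UNSTABLE ROOTS: A CRITERION VIA A SECOND ODE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bartusek and Makowski studied the recursion

$$\theta_{n+1}=\Pi_\Theta\{\theta_n+a_{n+1}g(\theta_n,Y_{n+1})\},\qquad n=0,1,\ldots$$

in which $Y_{n+1}$ is an average of $\ell_{n+1}\uparrow\infty$ observations with long-run mean $F(\theta_n)$. They gave conditions for convergence to a stable root of $h(\theta)=g(\theta,F(\theta))$. We ask whether an unstable root can also be the limit. It can, even when $h$ is smooth, $g$ is Lipschitz and the observations are nondegenerate Gaussian. The outcome is governed by a second ordinary differential equation (ODE), which acts at distance $\ell_n^{-1/2}$ from the root and involves a Gaussian average of the directional derivative of $g$. For i.i.d. observations and for finite Markov chains, this ODE yields a necessary and sufficient condition for capture, under nondegeneracy and accessibility assumptions. We deduce that weighted means are the only Lipschitz, affine equivariant rules for pooling several sample averages that always avoid repelling roots. We also construct a planar algorithm that converges to a hyperbolic saddle of $h$ with probability one, from every initial point. For continuously differentiable $g$, no such capture occurs.

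## 1. INTRODUCTION

Suppose that we must solve $h(\theta)=0$, where $h(\theta)=g(\theta,F(\theta))$, the mapping $g$ is known, and $F(\theta)$ is a steady-state mean that can only be observed. A natural procedure is to hold the parameter at $\theta_n$ for $\ell_{n+1}$ transitions of the system, and then to set

$$\theta_{n+1}=\Pi_\Theta\{\theta_n+a_{n+1}g(\theta_n,Y_{n+1})\},\qquad Y_{n+1}=\frac1{\ell_{n+1}}\sum_{i=1}^{\ell_{n+1}}f(X_{n+1,i}).\tag{1.1}$$

Since $g$ may be nonlinear, the windows are made to grow in order to remove the bias. Bartusek and Makowski [2] control $g(\theta_n,Y_{n+1})-h(\theta_n)$ by uniform large deviations bounds. They conclude that bounded iterates converge to an asymptotically stable interior root of $\dot\theta=h(\theta)$ if they keep returning to a compact part of its domain of attraction.

This leaves a converse question: *can (1.1) converge to a linearly unstable root?* For the Robbins–Monro scheme with nondegenerate noise the answer is no. Since the error in (1.1) tends to zero, one might expect the same answer here.

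A small example shows what goes wrong. Let the observations be i.i.d. Gaussian in $\mathbb R^3$, with mean $(\theta,\theta,-5\theta)$ and identity covariance. Let $g(\theta,y)$ be the median of the coordinates of $y$. Then $h(\theta)=\theta$, so the origin repels. But when $|\theta|$ is much smaller than $\ell^{-1/2}$, each coordinate of the sample average is the median about one third of the time. The mean update therefore has slope $(1+1-5)/3=-1$ at the origin. Longer windows shrink this attracting region, but they leave its rate of attraction unchanged.

We first recall the related work. Avoidance of unstable roots goes back to Pemantle [11] and Brandière and Duflo [4]; see also Benaïm [3]. Barakat et al. [1] treat non-autonomous fields, and Qiu et al. [12] dispense with unit excitation by a pathwise null-set argument. The closest theorem is that of Raimond and Tarrès [13, Thm. 2.2.4]. It allows vanishing noise, but requires the ratio of the remainder to the noise level to be square summable. In (1.1) this ratio is typically of order $\ell_n^{-1/2}$ for twice differentiable $g$, and of order one at a kink of $g$.

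Known counterexamples rest on other mechanisms. Those of Ziyin et al. [16] use constant gains and noise that vanishes at the root. Those of Li [9] and Li and Hu [10] concern subgradient methods, whose mean field is itself nonsmooth; [9] also uses a rescaling argument for positively homogeneous functions. In our main examples the gains vanish, the noise has full rank, and $h$ is linear near the root.

That noise smooths a nonlinearity is the classical idea of dither [15], and Chen et al. [5] showed that noise moves an expected median toward the mean. Our one-window limit combines the directional delta method [14] with Le Cam's Gaussian shift. The resulting bias is familiar in statistics [8].

Our contribution is to determine the effect of this bias on the limit of the algorithm. We identify a second ODE, and prove both that its attractors capture the iterates and that capture can occur only through its recurrent sets (Theorem 1 and Corollary 2). The main consequences are a characterization of the safe pooling rules (Theorem 4) and an example of almost sure convergence to a saddle (Theorem 5).

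Sections 2 and 3 contain the model and the results. The general theory is proved in Sections 4–6 and applied in Sections 7–9. Section 10 discusses its scope, and two lemmas are proved in the appendices.

Throughout, $|\cdot|$ is the Euclidean or operator norm, and a prime on a vector or matrix denotes transposition. The letters $K$ and $c$ denote positive constants that may change from line to line.

## 2. MODEL AND ASSUMPTIONS

Let $\Theta\subset\mathbb R^p$ be closed and convex, and let $\Pi_\Theta$ be the nearest-point projection. The mappings $f:E\to\mathbb R^d$ and $g:\Theta\times\mathbb R^d\to\mathbb R^p$ are Borel. The law of the state sequence $\xi_0=x,\xi_1,\ldots$ under parameter $\theta$ is $\mathbf P_{\theta,x}$, and depends measurably on $(\theta,x)$.

Let $\mathcal F_n$ be the history after $n$ windows, and let $x_n=X_{n,\ell_n}$ be the state reached at that time. As in [2], the conditional law of the next window is that of $(\xi_1,\ldots,\xi_{\ell_{n+1}})$ under $\mathbf P_{\theta_n,x_n}$. We keep the following two conditions of [2].

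**(A)** The gains are positive, $a_n\downarrow0$, and $t_n\equiv a_1+\cdots+a_n\to\infty$.

**(L)** The integers $\ell_n\ge1$ are nondecreasing, and $\sum_n e^{-\beta\ell_n}<\infty$ for every $\beta>0$.

Fix a root $\theta^\star$ in the interior of $\Theta$. After translations, $\theta^\star=0$, $F(0)=0$ and $g(0,0)=0$. The remaining assumptions concern a closed ball $U$ about $0$ in the interior of $\Theta$.

**(P)** For $\theta\in U$, one of the following holds.

- *The i.i.d. case.* The states $\xi_1,\xi_2,\ldots$ are i.i.d., with a density $k_\theta>0$ with respect to a measure $\mu$. This density is $C^1$ in $\theta$, and
$$\int\sup_{\theta\in U}\Big\{k_\theta\big(1+|f|^4+|\nabla_\theta\log k_\theta|^4\big)\Big\}\,d\mu<\infty .$$
- *The Markov case.* The set $E$ is finite, and the states form an irreducible aperiodic chain. Its transition matrix $P_\theta$ is $C^1$ in $\theta$, and its set of zero entries does not depend on $\theta$. The invariant law is denoted by $\pi_\theta$.

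**(D)** The mapping $g$ is Lipschitz on $U\times\mathbb R^d$, its partial derivative $D_\theta g$ exists and is jointly continuous there, and
$$G(y)\equiv\lim_{s\downarrow0}g(0,sy)/s$$
exists for every $y\in\mathbb R^d$.

Conditions **(A)**, **(L)**, **(P)** and **(D)** are standing assumptions. The mapping $G$ is Lipschitz and positively homogeneous, but need not be linear. Maxima, medians and absolute values are all allowed.

The next condition compares the growth of the windows with the ODE time $t_n$.

**(S)** We have $\sum_n a_n^2<\infty$, and there are $\kappa\in[0,\infty)$ and $\lambda_n>0$ such that
$$\lambda_n^2/\ell_{n+1}\to1,\qquad \lambda_{n+1}/\lambda_n=1+\kappa a_{n+1}+o(a_{n+1}).$$

For $a_n=an^{-\alpha}$ and $\ell_n=\lceil n^\beta\rceil$ with $\beta>0$, take $\lambda_n=(n+1)^{\beta/2}$. Then $\kappa=0$ if $1/2<\alpha<1$, and $\kappa=\beta/(2a)$ if $\alpha=1$.

## 3. THE MAIN RESULTS

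Put $B=DF(0)$ and $C=D_\theta g(0,0)$. Let $\Sigma$ be the covariance matrix in the central limit theorem for the averages of $f$ at $\theta=0$, and let $Z\sim N(0,\Sigma)$. Define

$$h^0(u)=Cu+G(Bu),\qquad H(u)=Cu+\mathbf E\,G(Bu+Z),\qquad \Gamma(u)=\operatorname{Cov}G(Bu+Z).\tag{3.1}$$

Here $h^0$ is the directional derivative of $h$ at the root. The field $H$ is Lipschitz, $H-h^0$ is bounded, and we show in Section 4 that $H$ is real analytic. Under **(S)**, the rescaled iterates $u_n\equiv\lambda_n\theta_n$ are associated with the *second ODE*

$$\dot u=H_\kappa(u)\equiv H(u)+\kappa u,\tag{3.2}$$

whose flow we denote by $\varphi_t$. We say that the root *captures* the iterates on the event $\{\theta_n\to0\}$.

A nonempty bounded open set $O$ is a *trapping set* if, for some $T>0$, the closure of $\bigcup_{T\le t\le T+1}\varphi_t(O)$ lies in $O$. Every attractor of (3.2) has such a neighborhood.

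For a matrix $A$, let $\Pi^+$ be the spectral projection associated with its eigenvalues of positive real part. We call $(A,\Gamma)$ *excited* if $\Pi^+\Gamma\neq0$. For positive definite $\Gamma$, this just means that such an eigenvalue exists.

Finally, we need a hyperbolicity condition.

**(Q)** There is a quadratic form $Q$ whose derivative at every $u\ne0$ is strictly positive along both $h^0(u)$ and $h^0(u)+\kappa u$.

It holds if $h$ is differentiable at $0$ and $Dh(0)$ has no eigenvalue with real part in $[-\kappa,0]$. Indeed, one takes the difference of the squares of adapted norms on the unstable and stable subspaces. In particular, **(Q)** holds for every $\kappa$ at a linearly repelling root.

**Theorem 1.** *Assume* **(S)**.

*(i) For each trapping set $O$ there are $m_0$ and $K$ such that, for $m\ge m_0$,*
$$\mathbf P\big[\sup_n|u_n|<\infty\mid\mathcal F_m\big]\ge1-K\sum_{n>m}a_n^2\qquad\text{on }\{u_m\in O\}.$$
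*Boundedness of $\{u_n\}$ implies capture.*

*(ii) Assume also* **(Q)**. *Almost surely on $\{\theta_n\to0\}$, the sequence $\{u_n\}$ is bounded, and its limit set is connected, invariant and internally chain transitive for (3.2).*

*(iii) If $H_\kappa(u^\star)=0$ and $(DH_\kappa(u^\star),\Gamma(u^\star))$ is excited, then $\mathbf P[u_n\to u^\star]=0$.*

Call the algorithm *accessible* if, for all large $m$, every nonempty open subset of $U$ contains $\theta_m$ with positive probability. This holds from any initial point if the observations are nondegenerate Gaussian and each $g(\theta,\cdot)$ is continuous and onto.

**Corollary 2.** *Assume* **(S)**, **(Q)** *and accessibility. Suppose that (3.2) has a strict Lyapunov function and finitely many equilibria, each hyperbolic and with $\Gamma$ positive definite. Then*
$$\mathbf P[\theta_n\to0]>0\quad\Longleftrightarrow\quad\text{(3.2) has a stable equilibrium.}$$

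If $g$ is $C^1$ near the origin, then $H(u)=Dh(0)u$, and $\Gamma$ is the constant matrix $D_yg(0,0)\,\Sigma\,D_yg(0,0)'$. In that case the classical conclusion holds, without **(S)** or **(Q)**.

**Theorem 3.** *If $g$ is $C^1$ near $(0,0)$ and $(Dh(0),\Gamma)$ is excited, then $\mathbf P[\theta_n\to0]=0$.*

A *pooling rule* is a Lipschitz mapping $\gamma:\mathbb R^d\to\mathbb R$ such that
$$\gamma(sy+t\mathbf 1)=s\gamma(y)+t,\qquad s,t\in\mathbb R,$$
where $\mathbf 1=(1,\ldots,1)'$. Weighted means, medians, trimmed means and the midrange are examples.

**Theorem 4.** *Fix a pooling rule $\gamma$, a positive definite $\Sigma$, and gains and windows satisfying* **(S)**. *Take $\Theta=[-1,1]$, $g(\theta,y)=\gamma(y)$ and i.i.d. $N(\theta b,\Sigma)$ observations, so that $h(\theta)=\gamma(b)\theta$.*

*If $\gamma$ is linear, then $\mathbf P[\theta_n\to0]=0$ whenever $\gamma(b)>0$. If $\gamma$ is not linear, there is a nonempty open set of vectors $b$ for which $\gamma(b)>0$ and yet $\mathbf P[\theta_n\to0]>0$ from every initial point.*

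**Theorem 5.** *There is a model with the following properties. The set $\Theta$ is a closed disc in $\mathbb R^2$, the observations are i.i.d. Gaussian with identity covariance, and $g$ is Lipschitz in $y$ uniformly in $\theta$. The field $h$ is $C^\infty$, has no stable root, and satisfies $Dh(0)=\operatorname{diag}(1,-2)$. Nevertheless,*
$$\mathbf P[\theta_n\to0]=1\qquad\text{for every }\theta_0\in\Theta$$
*whenever* **(S)** *holds with $\kappa=0$ and $a_n^2\ell_n\to0$.*

Theorem 5 covers $a_n=n^{-\alpha}$ and $\ell_n=\lceil n^\beta\rceil$ for $1/2<\alpha<1$ and $0<\beta<2\alpha$.

## 4. ESTIMATES FOR ONE WINDOW

Let $s_\theta(x,y)$ be $\nabla_\theta\log k_\theta(y)$ in the i.i.d. case, and $\nabla_\theta\log P_\theta(x,y)$ on the allowed transitions in the Markov case. Under $\mathbf P_{\theta,x}$, set

$$\bar Y_\ell=\frac1\ell\sum_{i=1}^\ell f(\xi_i),\qquad W_\ell=\sqrt\ell\,(\bar Y_\ell-F(\theta)),\qquad S_\ell=\frac1{\sqrt\ell}\sum_{i=1}^\ell s_\theta(\xi_{i-1},\xi_i).$$

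The following standard facts are proved in Appendix A.

**Lemma 6.** *The mapping $F$ is $C^1$ on $U$. We have $\mathbf E_{\theta,x}S_\ell=0$ and $\mathbf E_{\theta,x}(|W_\ell|^4+|S_\ell|^4)\le K$. Along any sequence with $\ell\to\infty$, $\theta\to0$ and $x$ arbitrary, $(W_\ell,S_\ell)$ converges in law to a centered Gaussian pair $(Z,S)$ with $\mathbf E[ZZ']=\Sigma$ and $\mathbf E[ZS']=B$.*

Exponential tilting by $\langle v,S\rangle$ shifts the mean of $Z$ by $Bv$. Hence

$$\mathbf E\,G(B(u+v)+Z)=\mathbf E\Big[G(Bu+Z)\exp\big(\langle v,S\rangle-\tfrac12\mathbf E\langle v,S\rangle^2\big)\Big].$$

It follows that $H$ is analytic, and that

$$DH(u)=C+\mathbf E[G(Bu+Z)S'].\tag{4.1}$$

Next define the mean update and its fluctuation by
$$h_\ell(\theta,x)=\mathbf E_{\theta,x}\,g(\theta,\bar Y_\ell),\qquad \eta^{(\ell)}=\sqrt\ell\,\big(g(\theta,\bar Y_\ell)-h_\ell(\theta,x)\big).$$
In the Markov case put $\bar h_\ell(\theta)=\sum_x\pi_\theta(x)h_\ell(\theta,x)$, and in the i.i.d. case put $\bar h_\ell=h_\ell$. Let $\delta_\ell=h_\ell-\bar h_\ell$.

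**Lemma 7.** *The following statements hold for $\theta\in U$, uniformly in $x$.*

1. *We have $\mathbf E_{\theta,x}|\eta^{(\ell)}|^4\le K$ and $\mathbf E_{\theta,x}|g(\theta,\bar Y_\ell)|\le K(|\theta|+\ell^{-1/2})$. Also $|\delta_\ell|\le K/\ell$, and $\delta_\ell$ is $K$-Lipschitz in $\theta$.*
2. *As $\ell\to\infty$ and $\theta\to0$,*
$$\sqrt\ell\,h_\ell(\theta,x)=H(\sqrt\ell\,\theta)+o(1+\sqrt\ell\,|\theta|).$$
3. *If $\ell\to\infty$ and $\sqrt\ell\,\theta\to u$, then $D\bar h_\ell(\theta)\to DH(u)$ and $\operatorname{Cov}\eta^{(\ell)}\to\Gamma(u)$. If $g$ is $C^1$ near the origin, these quantities tend to $Dh(0)$ and $\Gamma$ whenever $\ell\to\infty$ and $\theta\to0$.*

**Proof.** (Claim **1.**) Put $V_\ell=\sqrt\ell\,(g(\theta,\bar Y_\ell)-h(\theta))$. Then $|V_\ell|\le K|W_\ell|$ and $\eta^{(\ell)}=V_\ell-\mathbf E_{\theta,x}V_\ell$, which gives the moment bounds. Condition **(P)** permits differentiation under the integral. Since $S_\ell$ is centered, we obtain the likelihood ratio formula (cf. [6])

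$$D_\theta h_\ell(\theta,x)=\mathbf E_{\theta,x}\big[D_\theta g(\theta,\bar Y_\ell)\big]+\mathbf E_{\theta,x}[V_\ell S_\ell'].\tag{4.2}$$

The right side is bounded. In the Markov case, two chains with different initial states can be coupled to coalesce in bounded mean time, uniformly on $U$. Since $g$ is Lipschitz, $|\delta_\ell|\le K/\ell$. As $\sum_x\nabla\pi_\theta(x)=0$, it follows that

$$D\bar h_\ell(\theta)=\sum_x\pi_\theta(x)D_\theta h_\ell(\theta,x)+O(1/\ell).\tag{4.3}$$

Thus $D_\theta\delta_\ell$ is bounded.

(Claim **2.**) The mappings $y\mapsto g(0,sy)/s$ have a common Lipschitz constant, so they converge to $G$ uniformly on the unit sphere. With the continuity of $D_\theta g$, this gives

$$|g(\theta,y)-C\theta-G(y)|\le\omega(|\theta|+|y|)\,(|\theta|+|y|),\tag{4.4}$$

where $\omega$ is bounded and $\omega(0+)=0$. Take $y=\bar Y_\ell$. By Cauchy–Schwarz, $\sqrt\ell$ times the mean of the right side is $o(1+\sqrt\ell|\theta|)$. Moreover,
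$$\sqrt\ell\,\bar Y_\ell=B\sqrt\ell\,\theta+W_\ell+o(\sqrt\ell\,|\theta|).$$
By Lemma 6, $W_\ell\to Z$ in the Wasserstein distance of order one. Therefore $\sup_y|\mathbf E_{\theta,x}G(y+W_\ell)-\mathbf E\,G(y+Z)|\to0$, and the claim follows.

(Claim **3.**) If $\sqrt\ell\,\theta\to u$, then (4.4) shows that $(V_\ell,S_\ell)$ converges in law to $(G(Bu+Z)-G(Bu),S)$. The fourth moment bounds give convergence of second moments. Now use (4.1)–(4.3). If $g$ is $C^1$ near the origin, then $V_\ell-D_yg(0,0)W_\ell\to0$ in probability as soon as $\ell\to\infty$ and $\theta\to0$, and the same argument applies. ∎

## 5. A PROOF OF THEOREM 1 (i)–(ii)

We use the following result of Benaïm [3, Prop. 4.1, Thm. 5.7, Prop. 6.4].

**Limit set theorem.** *Let a bounded sequence satisfy $z_{n+1}=z_n+a_{n+1}(b(z_n)+e_n)+\zeta_{n+1}$, where $b$ is Lipschitz, $e_n\to0$ and $\sum\zeta_n$ converges. Then its limit set is compact, connected, invariant and internally chain transitive for $\dot z=b(z)$.*

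*Suppose further that a continuous function takes finitely many values on a compact invariant set $\mathcal I$, and decreases strictly along every orbit outside $\mathcal I$. Then every internally chain transitive set lies in $\mathcal I$.*

On $\{\theta_n\in U\}$, put
$$\eta_{n+1}=\sqrt{\ell_{n+1}}\,\big(g(\theta_n,Y_{n+1})-h_{\ell_{n+1}}(\theta_n,x_n)\big),$$
and put $\eta_{n+1}=0$ otherwise. Let $\zeta_{n+1}=a_{n+1}\lambda_{n+1}\ell_{n+1}^{-1/2}\eta_{n+1}$. If $\theta_n\in U$ and the projection is inactive, then **(S)** and Lemma 7 give

$$u_{n+1}=u_n+a_{n+1}\big(H_\kappa(u_n)+e_n\big)+\zeta_{n+1}.\tag{5.1}$$

Here $|e_n|/(1+|u_n|)$ is bounded by a deterministic function of $(n,\theta_n)$ which tends to zero as $n\to\infty$ and $\theta_n\to0$. The $\zeta_n$ are martingale differences, so Doob's inequality yields

$$\mathbf E[N_m^2\mid\mathcal F_m]\le K\sum_{n>m}a_n^2,\qquad N_m\equiv\sup_{k>i\ge m}\Big|\sum_{n=i}^{k-1}\zeta_{n+1}\Big|.\tag{5.2}$$

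In particular $N_m\downarrow0$ a.s.

Suppose that (5.1) holds for $m\le n<k$, with $t_k-t_m\le T$, $|e_n|\le\varepsilon(1+|u_n|)$ and $\varepsilon,N_m\le1$. Since $H_\kappa$ is Lipschitz, Gronwall's inequality first bounds these iterates by $K_T(1+|u_m|)$. A second application gives

$$|u_k-\varphi_{t_k-t_m}(u_m)|\le K_T(\varepsilon+a_{m+1}+N_m)(1+|u_m|).\tag{5.3}$$

(Claim **(i)**.) This is the usual lock-in argument [3, Section 7], applied to $u_n$. Let $T$ be associated with $O$, and put
$$R=1+\sup\{|\varphi_t(u)|:u\in O,\ 0\le t\le T+1\}.$$
Take any $\delta\in(0,1)$ smaller than the distance from $\bigcup_{T\le t\le T+1}\varphi_t(O)$ to the complement of $O$. Choose $\varepsilon\in(0,1)$ with $3K_{T+1}\varepsilon(1+R)\le\delta$. Then choose $m_0$ so that, for $n\ge m_0$, we have $a_{n+1}\le\varepsilon$, the ball of radius $R/\lambda_n$ lies in $U$, and $|u_n|\le R$ implies $|e_n|\le\varepsilon(1+|u_n|)$.

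Suppose that $m\ge m_0$, $u_m\in O$ and $N_m\le\varepsilon$. We argue by induction on $k$, as long as $t_k-t_m\le T+1$. By (5.3), the value of $u_k$ computed before projection is within $\delta$ of $\varphi_{t_k-t_m}(u_m)$. Its norm is thus at most $R$, so the projection is inactive and the induction continues.

At the first $k$ with $t_k-t_m\ge T$ we have $u_k\in O$, and the argument restarts. Hence $|u_n|\le R$ for all $n\ge m$. The claim follows from (5.2) and Markov's inequality.

(Claim **(ii)**.) Define blocks by

$$n_0=0,\qquad n_{j+1}=\min\{n:t_n\ge t_{n_j}+1\}.\tag{5.4}$$

Their durations tend to one, and $\lambda_{n_{j+1}}/\lambda_{n_j}\to e^\kappa$. Fix a path on which $\theta_n\to0$ and $N_m\to0$, and write $v_j=u_{n_j}$. Eventually (5.1) holds, with $e_n=o(1+|u_n|)$.

Let $\varphi^0_t$ be the flow of $h^0$. By homogeneity, the flow of $h^0(u)+\kappa u$ is $e^{\kappa t}\varphi^0_t$. Since $H-h^0$ is bounded, (5.3) gives

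$$v_{j+1}=e^\kappa\varphi_1^0(v_j)+O(1)+o(|v_j|),\qquad \lambda_{n_j}\theta_{n_{j+1}}=\varphi_1^0(v_j)+O(1)+o(|v_j|).\tag{5.5}$$

Normalize $Q$ so that $|Q(u)|\le|u|^2$. By **(Q)**, homogeneity and compactness of the unit sphere, both $Q(\varphi_1^0(u))$ and $Q(e^\kappa\varphi_1^0(u))$ are at least $Q(u)+2c|u|^2$. Thus there are $R$ and $j_0$ such that, whenever $j\ge j_0$ and $|v_j|\ge R$,

$$Q(v_{j+1})\ge Q(v_j)+c|v_j|^2,\qquad Q(\theta_{n_{j+1}})\ge Q(\theta_{n_j}).\tag{5.6}$$

If $Q(v_j)>R^2$ for some $j\ge j_0$, this inequality persists for all later $j$. Then $Q(\theta_{n_j})$ is eventually positive and nondecreasing, contradicting $\theta_n\to0$. Hence $Q(v_j)\le R^2$ for all $j\ge j_0$.

Now let $j\ge j_0$ and $|v_j|\ge R$. Let $i\ge j_0$ be the least index such that $|v_i|,\ldots,|v_j|\ge R$. Summing (5.6), we get
$$c|v_j|^2\le Q(v_{j+1})-Q(v_i)\le R^2+|v_i|^2.$$
Either $i=j_0$, or $|v_{i-1}|<R$ and (5.5) bounds $|v_i|$. So $\{v_j\}$ is bounded, and by (5.3) so is $\{u_n\}$. Consequently $e_n\to0$, and the limit set theorem applies. ∎

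## 6. A PROOF OF THEOREM 1 (iii) AND THEOREM 3

The bias can be much larger than the random fluctuation of the iterates, so we cannot treat it as a remainder. We include it in the deterministic dynamics, where Lemma 7 controls its derivative. The following tool is proved in Appendix B.

**Lemma 8.** *Let $\Lambda$ be a matrix, and let $\Pi^+$ be its spectral projection for the eigenvalues of modulus greater than one. Let sequences adapted to a filtration $\{\mathcal G_j\}$ satisfy*
$$v_{j+1}=\Lambda v_j+\psi_j(v_j)+m_{j+1}+r_{j+1},$$
*where $\psi_j$ is deterministic and $\varepsilon_j$-Lipschitz, with $\varepsilon_j\to0$. Let $\sigma_j>0$ be deterministic, with $\sigma_k\le K\sigma_j$ for $k\ge j$. Writing $\mathbf E_j=\mathbf E[\,\cdot\mid\mathcal G_j]$, assume that*
$$\mathbf E_jm_{j+1}=0,\quad \mathbf E_j|m_{j+1}|^4\le K\sigma_j^4,\quad \mathbf E_j|\Pi^+m_{j+1}|^2\ge c\sigma_j^2,\quad \mathbf E_j|r_{j+1}|\le\varepsilon_j\sigma_j .$$
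*Then $\{v_j\}$ is a.s. unbounded.*

We prove the two results together. For Theorem 1 (iii), put $A=DH(u^\star)$ and $\Gamma=\Gamma(u^\star)$. For Theorem 3, put instead $\lambda_n\equiv1$, $\kappa=0$, $u^\star=0$ and $A=Dh(0)$. Suppose, for a contradiction, that $\mathbf P[\lambda_n\theta_n\to u^\star]>0$. All $o(\cdot)$ bounds below are deterministic.

**Step 1 –** By Egorov's theorem, there are deterministic radii $\rho_n\downarrow0$ and an integer $n_\star$ with the following property. For $n\ge n_\star$ the balls $U_n=\{\theta:|\lambda_n\theta-u^\star|\le\rho_n\}$ lie in $U$, and
$$\tau=\inf\{n\ge n_\star:\theta_n\notin U_n\}$$
is infinite with positive probability. These balls shrink to the origin. By Lemma 7, the deterministic mapping
$$b_n(\theta)=\bar h_{\ell_{n+1}}(\Pi_{U_n}\theta)-A\,\Pi_{U_n}\theta$$
has Lipschitz constant $o(1)$ on $\mathbb R^p$.

Set $d_n=1_{\{n<\tau\}}\delta_{\ell_{n+1}}(\theta_n,x_n)$. Let $\tilde\eta_{n+1}=\eta_{n+1}$ for $n<\tau$. For $n\ge\tau$, let $\tilde\eta_{n+1}$ be fresh independent $N(0,\Gamma)$ variables, with the filtration enlarged accordingly. The $\tilde\eta_n$ are martingale differences with bounded conditional fourth moments and conditional covariance $\Gamma+o(1)$. Define $z_{n_\star}=\theta_{n_\star}$ and

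$$z_{n+1}=z_n+a_{n+1}\big(Az_n+b_n(z_n)+\ell_{n+1}^{-1/2}\tilde\eta_{n+1}+d_n\big).\tag{6.1}$$

On $\{\tau=\infty\}$ the iterates are interior to $\Theta$, so the projection is inactive and $z_n=\theta_n$. It therefore suffices to show that $\{\lambda_nz_n\}$ is a.s. unbounded.

**Step 2 –** Consider a late block (5.4), with $m=n_j$ and $k=n_{j+1}$. Put
$$s_j^2=\sum_{n=m}^{k-1}\frac{a_{n+1}^2}{\ell_{n+1}},\qquad L_i=\prod_{n=m}^{i-1}(I+a_{n+1}A),\quad m\le i\le k .$$
The matrices $L_i$ and their inverses are bounded, and $L_k\to e^A$. Define
$$M_i=L_i\sum_{n=m}^{i-1}a_{n+1}\ell_{n+1}^{-1/2}L_{n+1}^{-1}\tilde\eta_{n+1},\qquad R_i=L_i\sum_{n=m}^{i-1}a_{n+1}L_{n+1}^{-1}d_n .$$
Let $\Pi^+$ be the unstable projection of $A+\kappa I$. It commutes with each $L_i$. Burkholder's inequality and the excitation hypothesis give

$$\mathbf E\big[\max_i|M_i|^4\mid\mathcal F_m\big]\le Ks_j^4,\qquad \mathbf E\big[|\Pi^+M_k|^2\mid\mathcal F_m\big]\ge cs_j^2.\tag{6.2}$$

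**Step 3 –** We show that the state carried over between windows has a negligible effect:

$$\mathbf E\big[\max_i|R_i|\mid\mathcal F_m\big]=o(s_j).\tag{6.3}$$

Only the Markov case needs proof. For $m<n<k$, compare $d_n$ with
$$\hat d_n=1_{\{n-1<\tau\}}\,\delta_{\ell_{n+1}}(\theta_{n-1},x_n).$$
The term $n=m$, and the discrepancy at $n=\tau$, each contribute at most $Ka_{n+1}/\ell_{n+1}\le Ks_j\ell_{m+1}^{-1/2}$. For $n<\tau$, the two bounds on $\delta_\ell$ in Lemma 7 give
$$|d_n-\hat d_n|\le K\min\{|\theta_n-\theta_{n-1}|,\ell_{n+1}^{-1}\}\le K\big(|\theta_n-\theta_{n-1}|/\ell_{n+1}\big)^{1/2}.$$
On $\{n-1<\tau\}$ we have $\mathbf E[|\theta_n-\theta_{n-1}|\mid\mathcal F_{n-1}]=o(a_n)$. By the Jensen and Cauchy–Schwarz inequalities, these discrepancies contribute in mean at most
$$o(1)\sum_{m<n<k}a_{n+1}(a_n/\ell_{n+1})^{1/2}=o(s_j).$$

It remains to treat $\hat d_n$. The function $\delta_\ell(\theta,\cdot)$ has zero mean under $\pi_\theta$. Uniform geometric ergodicity therefore gives $|\mathbf E[\hat d_n\mid\mathcal F_{n-1}]|\le Ke^{-c\ell_n}/\ell_{n+1}$. These conditional means contribute at most $Ks_j(\sum_{n>m}e^{-2c\ell_n})^{1/2}$, which is $o(s_j)$ by **(L)**. By Doob's inequality, the centered terms contribute at most $Ks_j\ell_{m+1}^{-1/2}$. This proves (6.3).

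**Step 4 –** Let $\Phi_i(\theta)$ be the solution at time $i$ of (6.1) with $\tilde\eta$ and $d$ deleted, started from $\theta$ at time $m$. By Gronwall's inequality, $\Phi_k-L_k$ has Lipschitz constant $o(1)$. For $\Delta_i=z_i-\Phi_i(z_m)$, variation of constants gives
$$|\Delta_i-M_i-R_i|\le o(1)\max_{m\le n\le k}|\Delta_n|.$$
Hence $|\Delta_k-M_k|\le2\max_i|R_i|+o(1)\max_i|M_i|$ for large $j$. By (6.2)–(6.3), the conditional mean of this quantity is $o(s_j)$.

We apply Lemma 8 with $\mathcal G_j=\mathcal F_m$, $v_j=\lambda_mz_m$, $\Lambda=e^{A+\kappa I}$, $\sigma_j=\lambda_ks_j$ and
$$\psi_j(v)=\lambda_k\Phi_k(v/\lambda_m)-\Lambda v,\qquad m_{j+1}=\lambda_kM_k,\qquad r_{j+1}=\lambda_k(\Delta_k-M_k).$$
Only the comparison of the $\sigma_j$ remains to be checked. For Theorem 3, $\sigma_j^2$ is the sum over the block of $a_{n+1}\cdot(a_{n+1}/\ell_{n+1})$. For Theorem 1 (iii), it is within constant factors of the sum of $a_{n+1}\cdot a_{n+1}$. In both cases the second factor is nonincreasing, and the first factors add up to a number in $[1,2]$. Thus $\sigma_i\le K\sigma_j$ for $i\ge j$, and Lemma 8 gives the contradiction. ∎

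**Proof of Corollary 2.** A stable hyperbolic equilibrium has a trapping neighborhood $O$. By accessibility, $\mathbf P[u_m\in O]>0$ for all large $m$, and Theorem 1 (i) applies.

Conversely, by Theorem 1 (ii) and the limit set theorem, $u_n$ converges to an equilibrium a.s. on $\{\theta_n\to0\}$. If no equilibrium is stable, Theorem 1 (iii) excludes each of them. ∎

## 7. THE SCALAR CASE

Let $p=1$, and suppose that the root repels, in the sense that $h^0(-1)<0<h^0(1)$. Then **(Q)** holds with $Q(u)=u^2$, and $-\int_0^uH_\kappa$ is a strict Lyapunov function for (3.2). The function $H_\kappa$ is analytic and tends to $\pm\infty$ at $\pm\infty$, so it has finitely many zeros.

If these zeros are simple, their slopes alternate in sign, starting and ending with a positive one. Under **(S)**, accessibility and $\Gamma>0$, Corollary 2 then reads

$$\mathbf P[\theta_n\to0]>0\quad\Longleftrightarrow\quad H(u)+\kappa u=0\text{ has more than one solution.}\tag{7.1}$$

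**Proof of Theorem 4.** A linear pooling rule is nonzero, so the first statement follows from Theorem 3.

In general $G=\gamma$ and $H(u)=\mathbf E\,\gamma(ub+Z)$. Since $\gamma$ is odd, $H(0)=0$. Let $w$ be the gradient at the origin of the smooth function $y\mapsto\mathbf E\,\gamma(y+Z)$. Then $DH(0)=\langle w,b\rangle$, and equivariance gives $\langle w,\mathbf 1\rangle=1$.

If $\gamma$ is not linear, the odd function $\gamma-\langle w,\cdot\rangle$ is positive at some $b$. Subtracting a suitable multiple of $\mathbf 1$ from $b$, we obtain $\gamma(b)>0>\langle w,b\rangle$. Multiplying $b$ by a large constant, we see that the open set
$$\{b:\ \gamma(b)>0,\ \langle w,b\rangle<-\kappa\}$$
is nonempty. For $b$ in this set, the origin is a stable equilibrium of (3.2). The algorithm is accessible because $\gamma$ is continuous and onto, and Theorem 1 (i) completes the proof. ∎

For the median example of Section 1, the threshold can be computed. We have $DH(u)=1-6q(u)$, where $q(u)$ is the probability that $Z_3-6u$ lies between $Z_1$ and $Z_2$. By symmetry, $q(0)=1/3$.

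The probability that a fixed number $z$ lies between $Z_1$ and $Z_2$ is even in $z$ and decreasing in $|z|$. It is thus a mixture of indicators of symmetric intervals. The probability that $Z_3-6u$ falls in such an interval is largest at $u=0$. Hence $DH\ge-1$, with equality at the origin.

It follows that **the repelling root captures the iterates with positive probability if $\kappa<1$, and with probability zero if $\kappa>1$.** For $a_n=a/n$ and $\ell_n=\lceil n^\beta\rceil$, the threshold is $\beta=2a$. For $a_n=an^{-\alpha}$ with $1/2<\alpha<1$, no choice of $\beta>0$ prevents capture.

## 8. THE GRADIENT CASE

In Theorem 4, several coordinates of $F$ vanish at the same scalar parameter. We now show that capture needs no such coincidence, and can persist under perturbation of the system.

Let $d=p$, $F=\nabla J$ and $g(\theta,y)=-\gamma(y)$. Assume that $\gamma$ is Lipschitz and positively homogeneous, with $\langle\gamma(y),y\rangle>0$ for $y\ne0$. Then $h$ is a descent field for $J$, and $B$ is the Hessian of $J$ at the root. Every critical point of $J$ is mapped by $F$ to the possible kink of $\gamma$ at the origin.

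**Proposition 9.** *Assume* **(S)** *with $\kappa=0$. Let $B$ be nonsingular and $\Sigma$ positive definite.*

1. *If $\gamma$ is strongly monotone and $B$ has a negative eigenvalue, then $\mathbf P[\theta_n\to0]=0$.*
2. *Let $p=2$, let the observations be i.i.d. $N(\nabla J(\theta),\Sigma)$, and let*
$$\gamma(y)=y+\big(2+8y_1y_2/|y|^2\big)(-y_2,y_1)',\qquad\gamma(0)=0 .$$
*For all $(B,\Sigma)$ near $(-\operatorname{diag}(4,1),I)$, the strict local maximum at $0$ captures the iterates with positive probability, from every initial point.*

**Proof.** Put $\bar\gamma(y)=\mathbf E\,\gamma(y+Z)$, so that $H(u)=-\bar\gamma(Bu)$.

(Claim **1.**) Condition **(Q)** holds with $Q(u)=-\langle u,Bu\rangle$. Since $\bar\gamma$ is strongly monotone, $H$ has a unique zero $u^\star$. Along both (3.2) and its linearization at $u^\star$, the form $\langle u-u^\star,B(u-u^\star)\rangle$ has derivative at most $-c|u-u^\star|^2$. It is therefore a strict Lyapunov function.

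This form takes negative values, and from such a value it diverges exponentially along the linearized flow. So $DH(u^\star)$ has an eigenvalue with positive real part. Since $\gamma$ is continuous and onto, $\Gamma(u^\star)$ is positive definite. The claim follows from Theorem 1 (ii)–(iii) and the limit set theorem.

(Claim **2.**) We have $\langle\gamma(y),y\rangle=|y|^2$, so $\gamma$ is onto by Brouwer's theorem, and the algorithm is accessible. Since $\gamma$ is odd, $H(0)=0$. Also $D\bar\gamma(0)=\mathbf E[\gamma(Z)Z']\Sigma^{-1}$. At the indicated $(B,\Sigma)$, integration in polar coordinates gives
$$D\bar\gamma(0)=\begin{pmatrix}-1&-2\\2&3\end{pmatrix},\qquad DH(0)=\begin{pmatrix}-4&-2\\8&3\end{pmatrix}.$$
The last matrix has trace $-1$ and determinant $4$. It is therefore stable, and remains so for nearby $(B,\Sigma)$. Apply Theorem 1 (i). ∎

## 9. A PROOF OF THEOREM 5

We build a field that keeps returning the iterates to a saddle along two homoclinic loops, and use a median to hold them there. In this section we write $\theta=(x,y)$, and denote the second argument of $g$ by $z$.

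**Step 1 – The field.** Let $\omega$ vanish on $[0,1]$, and let its second derivative be $e^{-1/(s-1)}$ for $s>1$. Then $\omega$ is smooth and convex, with $\omega(s)\sim s^2/2$. Put
$$V(\theta)=xy-\omega(|\theta|^2).$$
The critical points of $V$ are the origin and two points $\pm\theta^\circ$ on the diagonal, at which the derivative of $\omega$ equals $1/2$. These two points lie outside the unit disc and are the global maxima of $V$. At them $V>0$ and the Laplacian $\Delta V$ is negative.

In polar coordinates, the set $\mathcal Z=\{V=0\}$ has equation $\frac12\sin2\phi=\omega(r^2)/r^2$. The right side vanishes for $r\le1$ and then increases strictly to infinity. So $\mathcal Z$ is a figure eight, which coincides with the axes in the unit disc.

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to one for $|\theta|\le1/2$ and to zero for $|\theta|\ge1$. Define
$$h=(\partial_yV,-\partial_xV)-\chi\cdot(0,y)-(1-\chi)V\nabla V .$$
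Then $h=(x,-2y)$ for $|\theta|\le1/2$, and

$$\langle\nabla V,h\rangle=-\nu V,\qquad \nu\equiv\chi+(1-\chi)|\nabla V|^2.\tag{9.1}$$

The function $\nu$ vanishes only at $\pm\theta^\circ$. On $\mathcal Z$, the field equals $(x,-(1+\chi)y)$ inside the unit disc and $(\partial_yV,-\partial_xV)$ outside it. Thus the only roots are $0$ and $\pm\theta^\circ$, and each loop of $\mathcal Z\setminus\{0\}$ is a single homoclinic orbit. At $\pm\theta^\circ$ we have $\operatorname{tr}Dh=-V\Delta V>0$, so all three roots are linearly unstable.

For large $|\theta|$, we have $\langle h,\theta\rangle=x^2-y^2-V\langle\nabla V,\theta\rangle<0$. Let $\Theta$ be a closed disc about the origin, large enough for this to hold on its boundary and for $\mathcal Z$ and $\pm\theta^\circ$ to be interior.

**Step 2 – The algorithm.** Take i.i.d. $N((0,0,0,x),I_4)$ observations, and let

$$g(\theta,z)=h(\theta)+(z_1,z_2)-4\chi(\theta)\big(\operatorname{med}(z_4,z_3,-z_3),\,0\big).\tag{9.2}$$

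This mapping is Lipschitz in $z$ uniformly in $\theta$, and $g(\theta,F(\theta))=h(\theta)$.

Put $\psi(u)=\mathbf E\operatorname{med}(u+Z_4,Z_3,-Z_3)$. This function is odd. Its derivative is $\mathbf P[|u+Z_4|<|Z_3|]$, which lies in $[0,1]$ and equals $1/2$ at $u=0$. We have

$$g(\theta_n,Y_{n+1})=h(\theta_n)-4\chi(\theta_n)\ell_{n+1}^{-1/2}\big(\psi(\ell_{n+1}^{1/2}x_n),\,0\big)+\ell_{n+1}^{-1/2}\eta_{n+1},\tag{9.3}$$

where the $\eta_n$ are now defined on all of $\Theta$, and are martingale differences with bounded conditional second moments.

**Step 3 – The iterates approach $\mathcal Z$.** Gaussian tail bounds, **(L)** and the Borel–Cantelli lemma give $g(\theta_n,Y_{n+1})-h(\theta_n)\to0$ a.s. Since $h$ points strictly inward on the boundary, the projection is eventually inactive.

We may make $h$ globally Lipschitz by multiplying it by a positive function equal to one on $\Theta$. By (9.1), the limit set theorem applies with the function $V^2$ and $\mathcal I=\mathcal Z\cup\{\pm\theta^\circ\}$. Near $\pm\theta^\circ$ the mapping $g$ is smooth and $\Gamma=I$, so Theorem 3 excludes convergence to these points. The limit set $\mathcal L$ is connected, and hence $\mathcal L\subset\mathcal Z$ a.s.

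**Step 4 – They approach it faster than $\ell_n^{-1/2}$.** Let $q_n=\lambda_nV(\theta_n)$. Write $\ell_{n+1}^{-1/2}\psi(\ell_{n+1}^{1/2}x_n)=b_nx_n$, with $b_n\in[0,1]$. Since $V=xy$ on the support of $\chi$, the scalar product of $\nabla V(\theta_n)$ with the conditional mean of (9.3) is
$$-\big(\nu(\theta_n)+4\chi(\theta_n)b_n\big)V(\theta_n).$$
Taylor's formula and $\kappa=0$ now give, a.s. for large $n$,
$$q_{n+1}=(1-a_{n+1}c_n)q_n+\zeta_{n+1}+O(\lambda_{n+1}a_{n+1}^2),$$
where $\zeta_{n+1}=a_{n+1}\lambda_{n+1}\ell_{n+1}^{-1/2}\langle\nabla V(\theta_n),\eta_{n+1}\rangle$. Because $\nu>0$ on $\mathcal Z$, the coefficients $c_n$ eventually lie in a compact subinterval of $(0,\infty)$.

The series $\sum\zeta_n$ converges a.s. The last term is $o(a_{n+1})$, because $a_n^2\ell_n\to0$. Therefore $\tilde q_n=q_n+\sum_{k>n}\zeta_k$ satisfies
$$\tilde q_{n+1}=(1-a_{n+1}c_n)\tilde q_n+o(a_{n+1}).$$
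By **(A)**, $\tilde q_n\to0$, and so $q_n\to0$ a.s.

**Step 5 – Capture.** Suppose that $\mathcal L\ne\{0\}$. By invariance, $\mathcal L$ contains a whole loop. Thus $\theta_m$ tends to one of the points $(0,\pm1/4)$ along a subsequence. Write $u_n=\lambda_nx_n$. Along this subsequence, $u_m=q_m/y_m\to0$.

As long as $|\theta_n|\le1/2$, (9.3) shows that the pair $(u_n,y_n)$ obeys a recursion of the form (5.1). Its noise series converges a.s., and its field is
$$(u,y)\mapsto(u-4\psi(u),\,-2y).$$
The first component has slope $-1$ at zero. For small $\varepsilon$, the rectangle $O=(-\varepsilon,\varepsilon)\times(-1/3,1/3)$ is therefore a forward invariant trapping set. For large $n$, any pair $(u_n,y_n)$ within $1/12$ of $O$ has $|\theta_n|\le1/2$.

We can thus run the pathwise induction of Theorem 1 (i), with $\delta\le1/12$, from a sufficiently late index of the subsequence. It shows that $(u_n,y_n)$ stays within $1/12$ of $O$ forever. Then $x_n\to0$, which is impossible if $\mathcal L$ contains a loop. Hence $\mathcal L=\{0\}$ a.s. ∎

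Deleting the median term from (9.2) leaves $h$ unchanged. By Theorem 3, it changes the probability of convergence to the saddle from one to zero.

## 10. CLOSING COMMENTS

For algorithms driven by sample averages, the field $h$ does not determine which of its roots can be limits. The directional derivative of $g$, the covariance of the observations and the growth rate of the windows also matter, and they enter through (3.2). We end with some remarks on scope.

**a.** Fast window growth removes the effect at a given repelling root. If $\kappa$ exceeds the Lipschitz constant of $H$, then $H_\kappa$ is strongly monotone, and its only chain transitive set is a source. Under **(Q)** and $\Gamma>0$, Theorem 1 then excludes capture. Theorem 4 shows, however, that no finite $\kappa$ protects a nonlinear pooling rule against all systems.

**b.** Corollary 2 does not cover nonhyperbolic equilibria of (3.2), such as the critical value $\kappa=1$ in the median example. If (3.2) has no strict Lyapunov function, Theorem 1 still applies, but we do not obtain an equivalence.

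**c.** For finite Markov chains, accessibility can fail because the iterates take discrete values. The non-convergence statements do not use it. For capture, it is enough that $u_m$ lie in a trapping set with positive probability for arbitrarily large $m$.

**d.** Unlike [2], we have taken $f$ independent of $\theta$. For Theorem 3 in the Markov case, a dependence on $\theta$ is harmless when $f$ and $g$ are $C^1$: one takes the vector of state frequencies as the sample average and absorbs $f$ into $g$. For nonsmooth $g$, this substitution can violate **(D)**.

## APPENDICES

### A. A PROOF OF LEMMA 6

In the i.i.d. case, the domination in **(P)** gives $\mathbf E_\theta s_\theta=0$ and $DF(\theta)=\mathbf E_\theta[fs_\theta']$. It also shows that the covariance of $(f,s_\theta)$ is continuous in $\theta$, and that the fourth moments are bounded. The lemma follows from Lyapunov's central limit theorem for triangular arrays.

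In the Markov case, some fixed power of $P_\theta$ has all its entries bounded away from zero on $U$. The chains are thus uniformly geometrically ergodic, $\pi_\theta$ is $C^1$, and
$$\hat f_\theta=\sum_{k\ge0}P_\theta^k(f-F(\theta))$$
is continuous in $\theta$. Since $(I-P_\theta)\hat f_\theta=f-F(\theta)$,
$$\sqrt\ell\,W_\ell=\sum_{i=1}^\ell\big(\hat f_\theta(\xi_i)-P_\theta\hat f_\theta(\xi_{i-1})\big)+O(1).$$
These summands and the scores $s_\theta(\xi_{i-1},\xi_i)$ are bounded martingale differences. Burkholder's inequality gives the fourth moment bounds.

The same bound, applied to indicators, shows that the state frequencies tend in probability to $\pi_0$ as $\ell\to\infty$ and $\theta\to0$. The averaged conditional covariances of the joint increments therefore converge in probability to a constant matrix. Together with boundedness of the increments, this is the hypothesis of the martingale central limit theorem [7, Cor. 3.1], and $(W_\ell,S_\ell)$ has a Gaussian limit. Its cross covariance is
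$$\sum_{x,y}\pi_0(x)\hat f_0(y)\,\nabla_\theta P_0(x,y)' .$$
Differentiating $\pi_\theta=\pi_\theta P_\theta$ in any coordinate gives $(\partial\pi)(I-P)=\pi\,\partial P$. Hence
$$\partial F=(\partial\pi)(f-F)=(\partial\pi)(I-P)\hat f=\pi(\partial P)\hat f,$$
so the cross covariance is $B$. ∎

### B. A PROOF OF LEMMA 8

Following the idea of Pemantle [11], we measure the distance to a graph over the non-expanding directions. The graphs are obtained by Hadamard's graph transform on a finite horizon.

Write $v=(x,y)$, with $x\in\ker\Pi^+$ and $y\in\operatorname{ran}\Pi^+$. Choose Euclidean norms on these subspaces, and $1<\beta<\alpha$, such that $|\Lambda x|\le\beta|x|$ and $|\Lambda y|\ge\alpha|y|$. Use the norm $|x|+|y|$; this changes the hypotheses only by constant factors. Fix a small $\epsilon\in(0,1)$ with $\beta+\epsilon\le\alpha-\epsilon^2$, and take $j$ so large that $\varepsilon_k\le\epsilon^2$ for $k\ge j$. Put $\Psi_k=\Lambda+\psi_k$.

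**Step 1 –** Fix a horizon $N>j$. We construct deterministic $\epsilon$-Lipschitz mappings $\phi_k:\ker\Pi^+\to\operatorname{ran}\Pi^+$ backward from $\phi_N=0$. Write $\Delta_k(x,y)=y-\phi_k(x)$.

Given $\phi_{k+1}$, the mapping $y\mapsto\Delta_{k+1}(\Psi_k(x,y))$ is the sum of $\Lambda y$ and an $\epsilon^2$-Lipschitz term. By the contraction principle it has a unique zero, which we call $\phi_k(x)$. The same expression is $(\epsilon\beta+\epsilon^2)$-Lipschitz in $x$. Therefore
$$\operatorname{Lip}\phi_k\le\frac{\epsilon\beta+\epsilon^2}{\alpha-\epsilon^2}\le\epsilon,\qquad|\Delta_{k+1}(\Psi_k(v))|\ge\beta|\Delta_k(v)|.$$

Put $D_k=|\Delta_k(v_k)|$ and $w_k=\Delta_{k+1}(\Psi_k(v_k))$. Then $w_k$ is $\mathcal G_k$-measurable, $|w_k|\ge\beta D_k$, and

$$D_{k+1}\ge|w_k+\Pi^+m_{k+1}|-\rho_{k+1},\qquad \rho_{k+1}\equiv\epsilon|m_{k+1}|+|r_{k+1}|.\tag{B.1}$$

Moreover, $\mathbf E_k\rho_{k+1}\le K\epsilon\sigma_j$.

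**Step 2 –** The conditional second moment of $|w_j+\Pi^+m_{j+1}|$ is at least $|w_j|^2+c\sigma_j^2$. Its conditional fourth moment is at most $K(|w_j|^4+\sigma_j^4)$. Apply the Paley–Zygmund inequality to its square, and Markov's inequality to $\rho_{j+1}$. For $\epsilon$ small enough, we obtain
$$\mathbf P[D_{j+1}\ge c_0\sigma_j\mid\mathcal G_j]\ge c_0,$$
with $c_0>0$ independent of $\epsilon$, $j$ and $N$.

**Step 3 –** Fix $\gamma\in(1,\beta)$, and put $b_i=c_0\gamma^{i-1}$ and $d_i=(\beta-\gamma)b_i/2$. Let $k=j+i<N$. On $\{D_k\ge b_i\sigma_j\}$, (B.1) gives
$$D_{k+1}\ge\beta b_i\sigma_j+\big\langle w_k/|w_k|,\Pi^+m_{k+1}\big\rangle-\rho_{k+1}.$$
The middle term is conditionally centered, with variance at most $K\sigma_j^2$. By the inequalities of Cantelli and Markov, on the same event,
$$\mathbf P[D_{k+1}\ge b_{i+1}\sigma_j\mid\mathcal G_k]\ge p_i\equiv\frac{d_i^2}{d_i^2+K}-\frac{K\epsilon}{d_i}.$$
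For $\epsilon$ small enough all the $p_i$ are positive, and $\sum_i(1-p_i)<\infty$. Thus $c_1=c_0\prod_ip_i>0$. Since $D_N=|\Pi^+v_N|$,
$$\mathbf P\big[|\Pi^+v_N|\ge b_{N-j}\sigma_j\mid\mathcal G_j\big]\ge c_1 .$$
Letting $N\to\infty$, we get $\mathbf P[\sup_k|v_k|=\infty\mid\mathcal G_j]\ge c_1$ for all large $j$. Lévy's zero–one law completes the proof. ∎
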